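# A sharp threshold for unsupervised classification of quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much unlabeled quantum data is needed to cluster it better than chance. Each of $N$ items consists of $m$ copies of one of $k$ unknown mixed states, spread over $d\gg1$ dimensions. The problem has a phase transition at
$$N_c=\frac{d^2}{m(m-1)\lambda^2},$$
where $\lambda$ measures the contrast between the states. For two states this is $16/[m(m-1)\|\rho_1-\rho_2\|_2^4]$. Above $N_c$, one universal collective measurement returns a clustering with constant correlation with the true one. Below $N_c$, every measurement fails on a natural random source. This is a quantum counterpart of the Kesten–Stigum threshold of community detection, with $d^2$ in place of the size of the classical alphabet. Separable measurements, including all adaptive local protocols, need at least of order $d^3$ items.

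## I. Introduction

A device that receives quantum systems from an uncharacterized source may have to organize them without knowing their states. If labeled examples are supplied, the task is one of supervised learning, for which optimal machines are known in several settings [1,2]. Without labels, the classes must be inferred from the same systems that are to be classified, and these are disturbed by measurement.

Sentís, Monràs, Muñoz-Tapia, Calsamiglia and Bagan [3] formulated this unsupervised problem and solved it for two unknown pure states. Their measurement maximizes the probability of finding the whole partition of $N$ systems. That probability is of order $1/N^2$ in fixed dimension, and for dimension at least three it is far larger than what a fixed local measurement achieves. They also proposed more forgiving costs, such as the Hamming distance, which they examined numerically for $N\le8$. Later work studied the disturbance caused by clustering three qubits [4]. Agarwal *et al.* [5] observed that single systems reveal only the average state, whereas pairs of identical copies identify two unknown pure states. Grouped samples play the same role for classical mixtures [6].

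These results leave a basic question open. Given a large amount of noisy, high-dimensional quantum data, when can one cluster it better than by guessing? For classical data, the central answer to this question is the Kesten–Stigum threshold of the stochastic block model. It was predicted by Decelle *et al.* [7] and proved by Mossel, Neeman and Sly [8,9] and by Massoulié [10].

For quantum data, tomography of a single state takes of order $d^2$ copies with collective measurements [11,12], and of order $d^3$ when a bounded number of copies is measured at a time [13,14]. Computational thresholds for planted quantum problems have been located at the level of exponents, for restricted measurements [15]. We know of no previous sharp threshold for clustering quantum data.

In this paper we prove such a threshold, with its exact constant, for arbitrary collective measurements. We keep the two requirements of Ref. [3]: the device has no description of the states, and it outputs a classical partition. We allow any number of classes, mixed states, and $m$ copies per item as in Ref. [5]. The second copy cannot be dispensed with, since for $m=1$ the threshold is infinite.

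Section II states the results and outlines their derivation. Section III compares them with classical data and with separable measurements. The proofs are in Section IV, with three calculations deferred to the appendices. Section V discusses consequences and open problems.

## II. Clustering mixed quantum states

A *source* is a list of $k\ge2$ states $\rho_1,\dots,\rho_k$ on a finite-dimensional space $\mathcal H$. Labels $x_1,\dots,x_N$ are drawn independently and uniformly from $\{1,\dots,k\}$, and item $i$ is prepared in the state $\rho_{x_i}^{\otimes m}$. A clustering device is a positive operator valued measure (POVM) on all the items, with outcome $\mathbf y\in\{1,\dots,k\}^N$. We rate it by the score
$$S=\frac1{N(N-1)}\sum_{i\ne j}\Big[\Pr(y_i=y_j\mid x_i=x_j)-\Pr(y_i=y_j\mid x_i\ne x_j)\Big].\tag{1}$$
A perfect clustering has $S=1$, and any guess that ignores the data has $S=0$. For $k=2$, let $h$ be the Hamming distance between the true and guessed clusterings, minimized over exchange of the two labels. Then $\mathbb E(1-2h/N)^2=1/N+(1-1/N)S$.

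Let $\bar\rho=k^{-1}\sum_a\rho_a$ and $\delta_a=\rho_a-\bar\rho$. Let $\theta$ be the largest eigenvalue of the $k\times k$ matrix $k^{-1}\operatorname{tr}(\delta_a\delta_b)$. For two states, $\theta=\frac14\|\rho_1-\rho_2\|_2^2$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We denote by $\mathcal C(d,K,\lambda)$ the set of sources with
$$\operatorname{rank}\bar\rho\le d,\qquad \|\bar\rho\|_\infty\le K/d,\qquad\theta\ge\lambda/d.\tag{2}$$
The states need not commute. Their spectra and supports are unknown, and $\dim\mathcal H$ is arbitrary. For $k=2$, given the first condition, the last one holds whenever the trace distance is at least $\sqrt\lambda$.

We keep $k,m,K,\lambda$ fixed and let $d\to\infty$. The problem is governed by the parameter
$$\kappa=\frac{N}{N_c}=\frac{m(m-1)\lambda^2N}{d^2}.\tag{3}$$

**Theorem 1.** *Let $m\ge2$ and $\kappa_0>1$. If $\kappa\ge\kappa_0$, there is one POVM that attains*
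$$S\ge\frac1{4(k-1)}\left(\frac{\lambda}{kmK}\right)^2\left(1-\frac1{\kappa_0}\right)^2-o(1)\tag{4}$$
*for every source in $\mathcal C(d,K,\lambda)$. The error term tends to zero as $d\to\infty$, uniformly in $N$ and $\dim\mathcal H$.*

For the converse, take $\mathcal H=\mathbb C^d$ with $d$ even. Let $Z=\operatorname{diag}(1,-1,\dots,1,-1)$, let $U$ be Haar random, and set
$$\rho_a=\frac{\mathbb 1+\sqrt\lambda\,f_a\Delta}{d},\qquad\Delta=UZU^\dagger.\tag{5}$$
Here $f_1,\dots,f_k$ is a list of real numbers, symmetric about zero, with mean square one and $f_a^2\le\min\{\sqrt3,1/\lambda\}$. This source belongs to $\mathcal C(d,1,\lambda)$.

For $k=2$ we have $f_a=\pm1$, and every $\lambda\le1$ is allowed. The two classes are then a random half-dimensional subspace and its orthogonal complement, subject to depolarizing noise. For every $k$, one can choose distinct $f_a$ when $\lambda\le1/2$.

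**Theorem 2.** *Let $m\ge1$ and $\kappa_0<1$. If $\kappa\le\kappa_0$, every POVM has score $S=O(1/d)$ on the source (5), on average over $U$.*

Thus $\kappa=1$ is the exact threshold for the source (5). It is also the exact threshold for universal clustering over $\mathcal C(d,K,\lambda)$, for every $K\ge1$ and the values of $\lambda$ just described.

The constant has a simple origin. The swap of two systems with labels $a,b$ has mean $\operatorname{tr}(\rho_a\rho_b)$ and squares to the identity. After centering, it carries a signal $\theta$ on top of unit noise. With two or more copies per item, swaps can be linked into a chain that enters each item through one copy and leaves through another. Each step multiplies the squared signal by $\theta^2$ and the number of chains by $Nm(m-1)$. Long chains therefore gain on the noise precisely when $\kappa>1$.

Chains of this kind are the quantum version of the self-avoiding walks in Refs. [9,10,16]. Here, however, they do not commute, and a single measurement must produce all $N$ labels. We deal with this in three steps.

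1. If a small fraction of the labels is revealed, as in Ref. [17], chains of bounded length give one observable that tests whether a single pair of systems shares a label.
2. An entropy argument removes the revealed labels, at the price of a small fraction of additional items.
3. The square root measurement performs a comparable test on all pairs at once.

Particular sources can be easier than the worst case. Split $\mathbb C^d$ into $k$ orthogonal subspaces of equal dimension, rotate them by a common Haar-random unitary, and let $\rho_a$ be maximally mixed on the $a$th subspace. This source has $K=\lambda=1$.

**Theorem 3.** *For this source, with $m=2$ and $2N/d^2\to\kappa\in(0,\infty)$, the square root measurement attains*
$$S\ge\frac{k\,\kappa^2(1+\kappa)^{-2-2/\kappa}-1}{k-1}-o(1).\tag{6}$$

The bound tends to one as $\kappa\to\infty$. At $\kappa=1$ its numerator is $k/16-1$. Hence seventeen or more orthogonal classes can be clustered strictly below $N_c$.

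## III. Classical data and separable measurements

Consider Eq. (5) with $k=m=2$, but suppose that $\Delta$ is a random sign pattern in a *known* basis. An item is then a pair of symbols $(s,s')$, drawn with probability $(1+\lambda\Delta_s\Delta_{s'})/d^2$. Viewed as edges, the items form a two-community block model on $d$ vertices, with mean degree $2N/d$. Its Kesten–Stigum threshold [7–10] is
$$N_c^{\rm cl}=\frac d{2\lambda^2},\qquad\text{whereas}\qquad N_c=\frac{d^2}{2\lambda^2}.\tag{7}$$
Ignorance of the basis thus replaces $d$ by $d^2$ and leaves the constant unchanged.

This correspondence depends on collective measurements. Call a POVM *separable* if its elements are separable across the $N$ items, with arbitrary entanglement allowed among the $m$ copies within an item. This class contains the semiclassical protocol of Ref. [3]. It also contains every adaptive protocol built from local operations and classical communication.

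**Theorem 4.** *For the source (5) with $k=2$, every separable POVM has average score*
$$S\le C_m\left(\frac1{d^2}+\frac N{d^3}\right)^{1/8},\tag{8}$$
*where $C_m$ depends only on $m$.*

The proof is in Appendix C. Throughout the range $\kappa_0N_c\le N\ll d^3$, with $\kappa_0>1$, a collective measurement finds the clusters with constant correlation, while separable ones are asymptotically no better than guessing.

## IV. Methods

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $D$ for relative entropy, whether classical or quantum. Sections IV A–D prove Theorem 1, taking the three steps above in reverse order.

### A. From one pair to a full clustering

Fix a prior over sources, and let $\rho_{\mathbf x}=\mathbb E\bigotimes_i\rho_{x_i}^{\otimes m}$. Let $\Omega$, $\Omega_=$ and $\Omega_{\ne}$ be the averages of $\rho_{\mathbf x}$ over all strings, over those with $x_1=x_2$, and over those with $x_1\ne x_2$. Then
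$$\Omega_=-\Omega_{\ne}=\frac k{k-1}(\Omega_=-\Omega).\tag{9}$$

The square root measurement is $E_{\mathbf y}=k^{-N}\Omega^{-1/2}\rho_{\mathbf y}\Omega^{-1/2}$, completed arbitrarily outside the support of $\Omega$. Its coarse-grainings are again square root measurements, a property exploited by König and Terhal [18] and by Lin and de Wolf [19]. In particular, the event $y_1=y_2$ has the operator $k^{-1}\Omega^{-1/2}\Omega_=\Omega^{-1/2}$. All pairs are equivalent by symmetry, so
$$(k-1)S=\operatorname{tr}\big(\Omega^{-1/2}\Omega_=\Omega^{-1/2}\Omega_=\big)-1.$$
The logarithm of this trace is the sandwiched Rényi divergence of order two, which is at least $D(\Omega_=\|\Omega)$ [20].

Define
$$A=\frac1k\sum_a\rho_a\otimes\rho_a,\qquad B=\bar\rho\otimes\bar\rho,\qquad M=\frac1k\sum_a\rho_a^{\otimes m}.$$
Keep only one copy from each of the first two items. This maps $\Omega_=$ to $\omega_A=\mathbb E[A\otimes M^{\otimes(N-2)}]$ and $\Omega$ to $\omega_B=\mathbb E[B\otimes M^{\otimes(N-2)}]$. By data processing,
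$$(k-1)S\ge e^{D(\omega_A\|\omega_B)}-1.\tag{10}$$

Now let $b=\pm1$ be a fair coin, independent of the source. Prepare a *test pair* $R$ in the state $A$ if $b=1$ and in the state $B$ otherwise. Let $Q_n$ consist of $n$ unlabeled items from the same source, and put $J_n=I(b;RQ_n)$. This is nondecreasing in $n$. Moreover,
$$J_{N-2}=\min_\omega\tfrac12\big[D(\omega_A\|\omega)+D(\omega_B\|\omega)\big]\le\tfrac12D(\omega_A\|\omega_B).$$
Therefore
$$S\ge\frac{2J_{N-2}}{k-1}.\tag{11}$$

### B. Removing the labels

Perturbing a problem by a small amount of side information is a familiar classical tool [21]. It works here because test pairs with a known coin can be manufactured from unlabeled items.

**Lemma 1.** *Let $m\ge2$, and let $W$ be a finite-valued function of the source and of the labels of $Q_n$. For every integer $L\ge1$,*
$$J_{n+2L-2}\ge I(b;RQ_nW)-\frac{H(W)}L.\tag{12}$$

*Proof.* Take $L$ independent coins $\mathbf b$ and corresponding test pairs $\mathbf R$, all from the same source. The chain rule and the independence of the coins give
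$$I(\mathbf b;\mathbf RQ_nW)=\sum_{j=1}^L I(b_j;\mathbf RQ_nWb_{<j})\ge L\,I(b;RQ_nW).$$
Since $W$ is classical, $I(\mathbf b;W\mid\mathbf RQ_n)\le H(W)$. Hence
$$\sum_{j=1}^LI(b_j;\mathbf RQ_nb_{<j})=I(\mathbf b;\mathbf RQ_n)\ge L\,I(b;RQ_nW)-H(W).$$
In the $j$th term on the left, each $(b_i,R_i)$ with $i\ne j$ can be produced from two fresh items without knowing the source. Toss $b_i$. If $b_i=1$, take two copies from the first item, and otherwise take one copy from each. By data processing, every term is at most $J_{n+2(L-1)}$. ∎

### C. Chains of swaps

Fix a source in $\mathcal C(d,K,\lambda)$. In this subsection, $\mathbb E$ denotes the quantum expectation averaged over labels.

Regard Hermitian matrices as real vectors, with inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and an orthonormal basis $\{e_\alpha\}$. The operator $\Gamma=k^{-1}\sum_a\delta_a\delta_a^T$ has largest eigenvalue $\theta$. Let $v$ be a corresponding unit eigenvector and put $f_a=\langle\delta_a,v\rangle/\sqrt\theta$. These numbers have mean zero and mean square one, and $k^{-1}\sum_af_a\rho_a=\sqrt\theta\,v$.

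For a single system $u$, let $s_u$ be the vector whose components are the observables $e_\alpha$ acting on $u$. Its expectation is the state of $u$. For $u\ne u'$, the contraction $\langle s_u,s_{u'}\rangle=\sum_\alpha e_\alpha\otimes e_\alpha$ is the swap. We write $\hat s_u=s_u-\bar\rho$.

Fix integers $g\ge2$ and $\ell\ge1$, and real numbers $\kappa_1>1$ and $\epsilon>0$. Set
$$\tau=\frac1{m(m-1)(g-1)},\qquad n_1=\left\lceil\frac{\kappa_1\tau d^2}{\lambda^2}\right\rceil,\qquad n_0=\lceil\epsilon d^2\rceil.$$
We use $n=gn_1+4n_0+2$ items, divided as follows.

*Blocks.* There are $n_1$ blocks of $g$ unlabeled items. Within a block, let $u=(i,c)$ denote copy $c$ of item $i$, and define the matrix of observables
$$T=\sum_{u,u'}\eta_{uu'}\,s_us_{u'}^T,\qquad\eta_{(i,c),(i',c')}=\tau\left(\mathbf 1[i=i']-\frac1g\right)\mathbf 1[c\ne c'].\tag{13}$$
The rows and columns of $\eta$ sum to zero, so replacing $s$ by $\hat s$ leaves $T$ unchanged. This removes the unknown mean $\bar\rho$. Two different copies from one item have $\mathbb E\,\hat s_u\hat s_{u'}^T=\Gamma$, while different items are independent. It follows that
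$$\mathbb E\,T=\Gamma,\qquad\sum_{u,u'}\eta_{uu'}^2=\tau.\tag{14}$$

*Seeds.* There are two batches of $2n_0$ items whose labels are revealed. Using one copy from each item of the first batch, set
$$w=\frac1{2n_0}\sum_{j=1}^{n_0}(f_{x_{2j-1}}-f_{x_{2j}})(s_{2j-1}-s_{2j}).$$
Define $w'$ in the same way from the second batch. Both have mean $\sqrt\theta\,v$.

*References.* Take one system from each of the two remaining items, and call them $r_0$ and $r_0'$. For the test pair $R=(r,r')$, set $z=s_r-s_{r_0}$ and $z'=s_{r'}-s_{r_0'}$.

Our observable is
$$Y=\theta^{-2\ell-2}\operatorname*{avg}_{i_1,\dots,i_{2\ell}}\langle z,T_{i_1}\cdots T_{i_\ell}w\rangle\,\langle z',T_{i_{\ell+1}}\cdots T_{i_{2\ell}}w'\rangle,\tag{15}$$
where the average runs over ordered tuples of distinct blocks. No system occurs twice in any monomial. Thus $Y$ is a real combination of products of disjoint swaps, and is Hermitian.

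**Lemma 2.** *We have $\mathbb E[Y\mid b=1]=1$ and $\mathbb E[Y\mid b=-1]=0$. For either value of $b$, uniformly over $\mathcal C(d,K,\lambda)$,*
$$\mathbb E[Y^2\mid b]\le V^2+O(d^{-2}),\qquad V=\frac{kmK}{\lambda(1-1/\kappa_1)}+\frac2{\epsilon\lambda^2\kappa_1^\ell}.\tag{16}$$

The means follow from independence and Eq. (14), because $\mathbb E\,zz'^T$ equals $\Gamma$ for $b=1$ and vanishes for $b=-1$. The second moment is computed in Appendix B. The essential feature of Eq. (16) is that the dependence on the seed density $\epsilon$ disappears as $\ell$ grows.

### D. Above the threshold: proof of Theorem 1

Choose $1<\kappa_1<\kappa_0$, and then $g$ with $\kappa_1g/(g-1)<\kappa_0$. Choose $\gamma>0$ such that
$$7\gamma<\frac{\kappa_0-\kappa_1g/(g-1)}{m(m-1)\lambda^2}.$$
Let $L=\lceil\gamma d^2\rceil$ and $\epsilon\le\gamma$. Then $n+2L\le N$ for large $d$.

Fix any finitely supported prior on $\mathcal C(d,K,\lambda)$. Given the seed labels, $Y$ depends on the source only through the $k$ numbers $\theta^{-\ell-1}f_a=O(d^{\ell+1})$. It is a quadratic form in these numbers, with operator coefficients of norm $O(1)$. Rounding them to multiples of $d^{-\ell-2}$ changes $Y$ by $O(1/d)$ in norm. Let $W$ consist of the rounded numbers and the seed labels, so that
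$$H(W)\le4n_0\log k+O(\log d).$$

An observer holding $RQ_nW$ can measure the rounded observable. Call its outcome $\tilde Y$. Pinsker's inequality, Cauchy–Schwarz and Lemma 2 give
$$I(b;RQ_nW)\ge\frac12\mathbb E\big(\mathbb E[b\mid\tilde Y]\big)^2\ge\frac{(\mathbb E\,b\tilde Y)^2}{2\,\mathbb E\tilde Y^2}\ge\frac1{8V^2}-o(1).$$
By Lemma 1 and Eq. (11), the square root measurement for this prior has average score
$$S\ge\frac2{k-1}\left(\frac1{8V^2}-\frac{4\epsilon\log k}\gamma\right)-o(1).$$
The error term is uniform in the prior, in $N$ and in $\dim\mathcal H$. After $d\to\infty$, let $\ell\to\infty$, then $\epsilon\to0$, and finally $\kappa_1\to\kappa_0$. This proves Eq. (4) on average, for every finitely supported prior.

The score is affine in both the POVM and the prior, and the POVMs form a compact convex set. The minimax theorem [22] therefore provides one POVM that satisfies Eq. (4) for every source. ∎

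### E. Below the threshold: proof of Theorem 2

We use a second-moment argument, of the kind developed for classical planted models [8,23]. By Eq. (9) and permutation symmetry, every POVM has $S\le\|\Omega_=-\Omega\|_1$. Also, $\Omega_=-\Omega$ is the average of $\chi(\mathbf x)\rho_{\mathbf x}$, where $\chi(\mathbf x)=k\mathbf 1[x_1=x_2]-1$.

Let $\Delta'$ and $\mathbf x'$ be independent copies of $\Delta$ and $\mathbf x$, and put $t=\operatorname{tr}\Delta\Delta'$. Since $d\operatorname{tr}(\rho_a\rho_{a'}')=1+\lambda f_af_{a'}t/d$, we obtain
$$\|\Omega_=-\Omega\|_1^2\le d^{mN}\operatorname{tr}(\Omega_=-\Omega)^2=\mathbb E\left[\chi(\mathbf x)\chi(\mathbf x')\prod_{i=1}^N\left(1+\lambda f_{x_i}f_{x_i'}\frac td\right)^m\right].\tag{17}$$

Condition on $t$. The function $\chi$ has mean zero in each of $x_1$ and $x_2$ separately, so we may subtract one from each of the first two factors. Together with $\chi(\mathbf x)\chi(\mathbf x')$, they then contribute at most $Ct^2/d^2$ in absolute value, where $C$ depends only on $k$ and $m$.

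Each remaining factor averages to
$$\sum_{j\ge0}\binom m{2j}\left(\frac{\lambda t}d\right)^{2j}\Big(\frac1k\sum_af_a^{2j}\Big)^2.$$
For $j\ge1$, the last square is at most $3^{j-1}\le(2j-1)!!$. Moreover, $\binom m{2j}(2j-1)!!$ counts sets of $j$ disjoint pairs among $m$ points, so it is at most $\binom m2^j/j!$. The sum thus lies between $1$ and $\exp[\binom m2\lambda^2t^2/d^2]$. Consequently,
$$\|\Omega_=-\Omega\|_1^2\le\frac C{d^2}\,\mathbb E\big[t^2e^{\kappa t^2/2}\big].\tag{18}$$

Appendix A shows that, for every $j\ge1$,
$$\mathbb E\,t^{2j}\le(2j-1)!!\,\sigma_d^{2j},\qquad\sigma_d=e^{(1+\log d)/d}.\tag{19}$$
Expanding the exponential, the expectation in Eq. (18) is at most its value for a centered Gaussian of variance $\sigma_d^2$. That value is $\sigma_d^2(1-\kappa\sigma_d^2)^{-3/2}$. It is bounded for large $d$, since $\sigma_d\to1$ and $\kappa\le\kappa_0<1$. ∎

### F. Many orthogonal classes: proof of Theorem 3

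Here $M=A$, $H(A)=\log(d^2/k)$ and $B=\mathbb 1/d^2$. Put $H_j=H(\mathbb EA^{\otimes j})$ and $n=N-1$. By strong subadditivity, the increments of $H_j$ are nonincreasing. Hence
$$D(\omega_A\|\omega_B)=2\log d-(H_n-H_{n-1})\ge2\log d-H_n/n.$$

The state $\mathbb EA^{\otimes n}$ is obtained from a fixed $A^{\otimes n}$ by twirling with $U^{\otimes2n}$. These operators span a space of dimension at most $\binom{2n+d^2}{2n}$, so the twirl has a dilation with an environment of at most that dimension. The Araki–Lieb inequality gives
$$H_n\le n\log(d^2/k)+\log\binom{2n+d^2}{2n}.$$
By Stirling's formula,
$$D(\omega_A\|\omega_B)\ge\log k-\frac2\kappa\big[(1+\kappa)\log(1+\kappa)-\kappa\log\kappa\big]-o(1).$$
Substituting in Eq. (10) gives Eq. (6). ∎

## V. Discussion

Unsupervised classification of mixed quantum states sets in at a sharply defined amount of data. Three features of this transition stand out.

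*Incompatible observables do not shift it.* The tests for different pairs of items do not commute, so one might expect a gap between comparing one pair and clustering everything. Equation (10) excludes this. The same equation turns any statistic for one pair into a guarantee for the full clustering, for any prior.

*It requires a second copy.* For $m=1$ we have $\kappa=0$, and Theorem 2 gives $S=O(1/d)$ however many items are supplied. For $m\ge2$, the copies within an item provide the device with examples of systems that share a label. Lemma 1 shows that these examples can replace any classical advice of entropy $o(N)$. The lemma assumes nothing about the states, and may be useful in other quantum learning problems.

*It does not always follow the classical pattern.* Classical data with $k$ disjoint supports and $m=2$ give a graph that has only small components below the Kesten–Stigum threshold. That threshold is therefore tight for every $k$. Theorem 3 shows that the corresponding quantum statement fails for $k\ge17$.

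Several questions remain. Our results are information-theoretic, and we do not know a polynomial-size circuit that reaches $\kappa=1$. Theorem 1 bounds the expected correlation, without proving concentration or identifying the optimal value. We have not determined the behavior at $\kappa=1$, the exact threshold for $k\ge3$ orthogonal classes, or whether order $d^3$ items suffice for separable measurements. It would be especially interesting to learn whether the region below $N_c$ opened by Theorem 3 is computationally hard.

## Appendix A: Moments of the overlap

We prove Eq. (19). O'Donnell and Wright [24] used domino tilings to analyze the same ensemble in the context of spectrum testing.

Let $n=2j$. For a partition $\mu\vdash n$, let $s_\mu$ be the Schur polynomial and $\nu_\mu$ the dimension of the corresponding irreducible representation of $S_n$. The variable $t$ is distributed as $\operatorname{tr}(ZUZU^\dagger)$. Schur–Weyl duality gives $(\operatorname{tr}X)^n=\sum_\mu\nu_\mu s_\mu(X)$, and Schur's lemma then yields
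$$\mathbb E\,t^n=\sum_\mu\nu_\mu\frac{s_\mu(Z)^2}{s_\mu(\mathbb 1)},\tag{A1}$$
where $\mu$ has at most $d$ rows.

Write $c$ for the content of a box (column minus row) and $h$ for its hook length. We use three standard facts [25, Ch. I].

1. For real $q\ne\pm1$, $q\neq 0$, the value $s_\mu(1,q,\dots,q^{d-1})$ equals a power of $q$ times $\prod(1-q^{d+c})/(1-q^h)$. In particular, $s_\mu(\mathbb 1)=\nu_\mu\prod(d+c)/n!$.
2. Removing dominoes from $\mu$ for as long as possible leaves a staircase, possibly empty. The number removed equals the number of even hooks.
3. The partitions of $2j$ with empty staircase correspond bijectively to pairs of partitions of total size $j$. The even hooks of $\mu$ are twice the hooks of that pair.

Let $q\to-1$ in the first fact. Every domino has one even content, and a nonempty staircase has at least one. Thus $s_\mu(Z)=0$ unless the staircase is empty. In that case,
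$$|s_\mu(Z)|=\frac{\prod_{c\text{ even}}(d+c)}{\prod_{h\text{ even}}h},$$
and the term in Eq. (A1) equals
$$\frac{n!}{\prod_{h\text{ even}}h^2}\cdot\frac{\prod_{c\text{ even}}(d+c)}{\prod_{c\text{ odd}}(d+c)}.\tag{A2}$$

A domino whose box of odd content lies in row $i$ contributes at most $1+1/(d+1-i)$ to the second factor. The logarithm of that factor is therefore at most
$$\sum_{i=1}^d\frac{\mu_i}{d+1-i}\le\frac nd\sum_{i=1}^d\frac1i\le n\log\sigma_d.$$
The first inequality is Chebyshev's sum inequality, which applies because $\mu_i$ is nonincreasing.

We sum the first factor of Eq. (A2) without restricting the number of rows. The hook-length formula gives $\sum_{\mu\vdash i}\prod h^{-2}=1/i!$. By the third fact, the sum is
$$\frac{(2j)!}{4^j}\sum_{i=0}^j\frac1{i!(j-i)!}=(2j-1)!!.$$
This proves Eq. (19). ∎

## Appendix B: Second moment of the chain observable

We prove Eq. (16). Swaps preserve tensor powers of the support of $\bar\rho$, so we may restrict $\mathcal H$ to that support. Vector indices then take at most $d^2$ values. Implied constants may depend on all the fixed parameters, including $g$, $\ell$ and $\epsilon$. We regard the test pair as having equal labels if $b=1$ and independent labels if $b=-1$.

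### 1. Expansion into diagrams

Draw the left and right factors of $Y\cdot Y$ as an upper and a lower row. Each row contains two chains, with vertices $z,T,\dots,T,w$ and $z',T,\dots,T,w'$ read from left to right. Each vector index is a *leg*. A contraction between neighboring legs is a *link*. There are $8(\ell+1)$ legs in total.

Substitute
$$T_i=\Gamma+X_i,\qquad w=\sqrt\theta\,v+\xi,\qquad w'=\sqrt\theta\,v+\xi'.$$
Call $X_i,\xi,\xi'$ *noise vertices*. They are centered and belong to independent groups of items, and each occurs at most once per row. A term therefore has zero expectation unless every noise vertex has an identical *partner* in the other row. A prescribed matching of $j$ upper block positions with $j$ lower ones occurs with weight
$$\frac1{n_1(n_1-1)\cdots(n_1-j+1)}=n_1^{-j}\big[1+O(d^{-2})\big].$$

Write all vertices in terms of $\hat s$ and condition on the labels. A system with label $a$ that occurs in only one row contributes $\delta_a$. If it occurs in both rows, it contributes
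$$G_a-\rho_a\bar\rho^T-\bar\rho\rho_a^T+\bar\rho\bar\rho^T,\qquad(G_a)_{\alpha\beta}=\operatorname{tr}(\rho_ae_\alpha e_\beta),$$
where $\alpha$ is the upper leg and $\beta$ the lower one.

Call $G_a$ a *rung*. Its operator norm is at most $\|\rho_a\|_\infty\le kK/d$. Call any of the vectors $\rho_a,\bar\rho,\delta_a,\sqrt\theta\,v$ a *cap*. Each cap has Euclidean norm $O(d^{-1/2})$. Note that $\Gamma$ is an average of products of two caps.

After averaging the labels, $\mathbb E\,X\otimes X=\mathbb E\,T\otimes T-\Gamma\otimes\Gamma$ is a combination of $O(1)$ products of rungs and caps, with bounded coefficients. The same holds for $n_0\,\mathbb E\,\xi\otimes\xi$ and for the joint second moment of $z$ and $z'$.

Thus $\mathbb E[Y^2\mid b]$ is a sum of $O(1)$ diagrams in which every leg carries one link and either one cap or one end of a rung. A rung can only join two partners, the two occurrences of $z$, or the two occurrences of $z'$. A diagram with $p$ upper noise vertices has coefficient $O(d^{-2p})$, apart from the prefactor $\theta^{-4\ell-4}$.

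### 2. The leading diagrams are ladders

Links and rungs form open paths, which end in caps, and closed loops. An open path is bounded by the product of the norms of its rungs and caps. A loop is a trace, so it is bounded by $d^2$ times the product of the norms of its rungs.

These norms supply $O(d^{-1/2})$ per leg, which cancels the prefactor $\theta^{-4\ell-4}$. A diagram with $q$ loops is therefore $O(d^{2q-2p})$.

Every loop contains an upper link. Both ends of this link carry rungs, so its right end is a noise vertex. Each noise vertex is the right end of just one link. Hence $q\le p$, and the diagrams with $q<p$ contribute $O(d^{-2})$ in total.

Suppose that $q=p$. Then the left link of every upper noise vertex lies in a loop. Moreover, each loop consists of one upper link, one lower link and two rungs. In particular, no upper noise vertex has $\Gamma$ as its left neighbor. The noise vertices of each upper chain thus fill an initial segment following $z$ or $z'$.

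Consider a chain for which this segment is nonempty. The loop through its first link contains the rung at $z$ (or $z'$), and hence the first link of the corresponding lower chain. Its other rung joins the left legs of the next two vertices, upper and lower, so they are partners. If the segment continues, the right leg of the upper vertex also carries a rung. That rung must end on the remaining leg of its partner, and the argument repeats.

By induction, partners occupy identical positions in the two rows. Their left legs are joined by rungs. So are their right legs, except possibly at the last noise vertex of a chain. We call these diagrams ladders.

### 3. Summing the ladders

Each loop in a ladder has the value
$$\sum_{\alpha,\beta}(G_a)_{\alpha\beta}(G_{a'})_{\alpha\beta}=\operatorname{tr}\big[(\rho_a\otimes\rho_{a'})\,\mathrm{SWAP}^2\big]=1,\tag{B1}$$
whatever the labels. For rungs inside loops, only the total coefficients matter. These are:

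- $2$ for the rung at $z$ or $z'$, which involves two systems;
- $\sum\eta_{uu'}^2=\tau$ for two parallel rungs at a block;
- $1/n_0$ for the rung at a seed, since $2\,\mathbb E(f_x-f_{x'})^2/4=1$ for independent labels $x,x'$.

If the last noise vertex of a chain is a block, its right legs are contracted with multiples of $v$. Summing all terms with a rung on its left legs gives
$$\sum_u\mathbb E\Big(\sum_{u'}\eta_{uu'}\langle\hat s_{u'},v\rangle\Big)^2\le\tau^2m(g-1)(m-1)^2\frac Kd=\tau(m-1)\frac Kd.\tag{B2}$$
Here we used independence between items, Cauchy–Schwarz within each item, and $\mathbb E\langle\hat s_u,v\rangle^2\le\operatorname{tr}(\bar\rho v^2)\le K/d$.

Conditionally on the labels of the test pair, the contributions of the two chains factorize and are nonnegative. Assign the prefactor $\theta^{-2\ell-2}$ to each, and note that $\tau/(n_1\theta^2)\le1/\kappa_1$. There are three cases.

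A chain with no noise contributes
$$\theta^{-1}\mathbb E\big[\langle z,v\rangle^2\mid x_r\big]\le(k+1)\frac K\lambda,$$
because conditioning on $x_r$ increases $\mathbb E\langle\hat s_r,v\rangle^2$ by at most a factor $k$.

A chain with $j\ge1$ noisy blocks and no seed noise contributes at most
$$\theta^{-2\ell-2}\cdot\frac{2\tau^j}{n_1^j}\,(m-1)\frac Kd\cdot\theta^{2(\ell-j)+1}\le2(m-1)\frac K\lambda\,\kappa_1^{-j}.$$

A chain with seed noise has $\ell$ noisy blocks and contributes
$$\theta^{-2\ell-2}\cdot\frac{2\tau^\ell}{n_1^\ell n_0}\le\frac2{\epsilon\lambda^2\kappa_1^\ell}.$$

Both $k+1$ and $2(m-1)$ are at most $km$. Summing the geometric series bounds the total for each chain by $V$. This proves Eq. (16). ∎

## Appendix C: Separable measurements

We prove Theorem 4 by combining a Fisher information bound of Gill–Massar type [26] with a transport inequality. Related arguments based on log-Sobolev inequalities give lower bounds for tomography [14]. Below, $C$ denotes constants that depend only on $m$.

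We may take $U\in\mathrm{SU}(d)$, equipped with the Hilbert–Schmidt metric. Its Ricci curvature is bounded below by a constant times $d$. This has two standard consequences [27,28]:

- A smooth function $\phi$ satisfies $\operatorname{Var}\phi\le(C/d)\,\mathbb E|\nabla\phi|^2$ under Haar measure.
- If $U$ has a smooth density $p$, it can be coupled to a Haar-random $U'$ so that $\mathbb E\|U-U'\|_2^2\le(C/d^2)\int|\nabla p|^2/p$.

Refine the POVM so that outcome $\zeta$ has the element $c_\zeta\bigotimes_i|\psi_i\rangle\langle\psi_i|$. The unit vectors $\psi_i$ depend on $\zeta$. Split $(\mathbb 1+\sqrt\lambda\Delta)^{\otimes m}=F_++F_-$ into its even and odd parts in $\Delta$, and put
$$a_i=\langle\psi_i|F_+|\psi_i\rangle,\qquad b_i=\langle\psi_i|F_-|\psi_i\rangle.$$
Then $|b_i|\le a_i\le2^m$ and $p(\zeta\mid U)=c_\zeta d^{-mN}\prod_ia_i$. Since $\operatorname{tr}F_+=d^m$, completeness of the POVM gives, for any operator $F$ on a set $\Lambda$ of items,
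$$\sum_\zeta c_\zeta d^{-mN}\langle\psi_\Lambda|F|\psi_\Lambda\rangle\prod_{j\notin\Lambda}a_j=d^{-m|\Lambda|}\operatorname{tr}F.\tag{C1}$$

Write the labels as $\pm1$, so that $S=\operatorname{avg}_{i\ne j}\mathbb E[x_ix_jy_iy_j]$. Given $(U,\zeta)$, the labels are independent with means $b_i/a_i$. Equation (C1) with $F=\mathbb 1$ gives $\mathbb E(1/a_i)\le1$. By Cauchy–Schwarz and $b_i^2/a_i\le|b_i|$,
$$S\le\operatorname{avg}_i\mathbb E\frac{|b_i|}{a_i}\le\big(\operatorname{avg}_i\mathbb E|b_i|\big)^{1/2}.\tag{C2}$$

We next bound the Fisher information. The derivative of $F_+$ in a unit direction is its commutator with an operator of norm at most $m$. Hence $|\nabla a_i|^2\le4m^2\|F_+\psi_i\|^2\le Ca_i$. Expand $\sum_\zeta|\nabla p|^2/p$ over pairs of items. The cross terms vanish by Eq. (C1), because derivatives of $F_+$ are traceless. Outcomes of probability zero add nothing to these terms, since $a_i=0$ implies $\nabla a_i=0$. Each diagonal term is at most $C$, again by Eq. (C1). The total is thus at most $CN$.

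Apply the transport inequality to each posterior $p(U\mid\zeta)$ and average over $\zeta$. We obtain a Haar-random $U'$, independent of $\zeta$, such that $\Delta'=U'ZU'^\dagger$ satisfies
$$\mathbb E\|\Delta-\Delta'\|_2^2\le CN/d^2.\tag{C3}$$

Let $b_i'$ be $b_i$ evaluated at $\Delta'$. For fixed $\zeta$, it is a $C$-Lipschitz function of $U'$. It has mean zero because $\Delta'$ and $-\Delta'$ have the same law. The variance inequality gives $\mathbb E|b_i'|\le C/\sqrt d$.

Finally, let $\pi_c$ be the average over $i$ of the reduced state of $\psi_i$ on copy $c$. Apply Eq. (C1) to the swap of the $c$th copies of items $i\ne j$. This swap has normalized trace $1/d$ and nonnegative expectation in $\psi_i\otimes\psi_j$. Since $a_ia_j\le4^m$, we obtain
$$\mathbb E\|\pi_c\|_2^2\le\frac1N+\frac{4^m}d.\tag{C4}$$

Changing one tensor factor at a time, and using $\|\Delta-\Delta'\|_\infty\le2$, we have
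$$\operatorname{avg}_i|b_i-b_i'|\le C\sum_c\big[\operatorname{tr}\pi_c(\Delta-\Delta')^2\big]^{1/2}\le C\sum_c\big(\|\pi_c\|_2\|\Delta-\Delta'\|_2\big)^{1/2}.$$
Together with Eqs. (C3) and (C4) and the bound on $\mathbb E|b_i'|$, this yields
$$\operatorname{avg}_i\mathbb E|b_i|\le C\left(\frac1{d^2}+\frac N{d^3}\right)^{1/4}.$$
Equation (C2) now gives Eq. (8). ∎
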